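# Denseness versus tractability for multivariate extreme value distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a class of multivariate extreme value distributions can be dense while its likelihoods remain computable in time polynomial in the dimension $d$. Assuming that NP is not contained in P/poly, the answer is negative for rounded observations of subvectors. We exhibit a max-linear model and a constant $c>0$ such that every max-stable law with 1-Fréchet margins that reproduces its extremal coefficients within a factor $d^c$ has such likelihoods that are hard to approximate in the worst case. These laws include all those at Kolmogorov distance at most $1-2d^{-c/2}$ from the model. Their conditional probabilities of joint exceedance are also hard to approximate in relative error, and so are their marginal densities under a one-sided regularity condition. Some condition is necessary in the last statement: we construct a dense class of generalized logistic mixtures, with exponentially small index, whose marginal densities are computable in polynomial time.

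## 1. Introduction

Multivariate extreme value distributions admit no finite parametrization, so statistical work relies on subclasses. Examples are the asymmetric logistic model of Tawn [17] and the hierarchical model of Reich and Shaby [14]. Fougères, Mercadier and Nolan [6] asked three things of such a class: it should exist in every dimension, be dense, and be tractable. They proved that discrete spectral measures, generalized logistic mixtures and piecewise polynomial spectral densities all give dense classes for the Kolmogorov distance. Further bounds for this distance are given by Hashorva [8].

Tractability has proved more difficult. The density is a sum over all partitions of the components [6, Propositions 1 and 2]. Castruccio et al. [3] document how quickly its direct evaluation becomes infeasible, and Huser et al. [10] avoid it by simulation. Wang and Stoev [18] relate conditional distributions in max-linear models to the set covering problem, and show that exact observations nevertheless allow efficient conditional sampling. Computational hardness is known for the realizability of tail dependence matrices (Janßen et al. [12]) and for inference in a specified belief network (Dagum and Luby [4]).

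A difficulty with a specified model leaves the program of [6] open, because the purpose of a dense class is to replace a law by a more convenient one nearby. The main goal of this paper is to decide whether some class, known or yet to be invented, always offers such a replacement.

The obstruction is the three-way factor model
$$X_{abc}=\tfrac13\max(A_a,B_b,C_c),\qquad a,b,c\in\{1,\dots,n\},\tag{1}$$
where the $3n$ factors are independent standard Fréchet variables and $d=n^3$. Consider any max-stable law whose extremal coefficients are within a factor $d^c$ of those of (1). We prove, without any complexity assumption, that its conditional probabilities encode the approximate vertex cover numbers of all graphs of degree at most three on polynomially many vertices. Unless NP $\subset$ P/poly, it follows that no class provides approximations at any fixed Kolmogorov distance below one whose rounded marginal likelihoods are computable in polynomial time. No parametric form is assumed for the approximating law, and unlimited effort may be spent on finding it. We know of no earlier hardness result that holds throughout such a neighborhood.

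Two ideas are borrowed from other fields. Hiding random keys, so that any explanation of the data must guess the keys of a cover, comes from the work of Ilango [11] and Hirahara [9] on minimal circuits and programs. The placement of the graphs uses dependent random choice; see Fox and Sudakov [7].

Section 2 fixes the notation and the meaning of tractability. Section 3 describes the laws near (1). Section 4 gives the consequences for dense classes, together with a positive result for exact densities. The proofs are collected in Section 5.

## 2. Joint dependence and likelihoods

We write $[n]=\{1,\dots,n\}$. For a set $S$ of components, $x_S$ is the corresponding subvector and $\mathbf 1_S$ the indicator vector. An inequality between a vector and a number is meant for every component.

### 2.1. Scale function and exponent measure

All laws considered have Fréchet margins with shape one and location zero, and their scales need not be normalized. We write $X\sim\mathrm{Fr}(\sigma)$ if $X$ has distribution function
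$$G(x)=\exp\{-\sigma(1/x_1,\dots,1/x_d)\},\qquad \sigma(u)=\int\max_i(u_iw_i)\,H(dw),$$
where $H$ is a finite measure on the unit simplex. Following [6], we call $\sigma$ the scale function. For standard margins, the numbers $\sigma(\mathbf 1_S)$ are the extremal coefficients, and $\max_iu_i\le\sigma(u)\le\sum_iu_i$.

The vector $X$ can be realized as the componentwise maximum of a Poisson process on $[0,\infty)^d\setminus\{0\}$; see Resnick [15, Chapter 5]. Its intensity $\mu$, the exponent measure, satisfies
$$\mu(sB)=\mu(B)/s,\qquad \mu\{x:\max_{i\in S}x_i>s\}=\sigma(\mathbf 1_S)/s,\qquad s>0.\tag{2}$$

The Kolmogorov distance $\Delta(G,G')=\sup_x|G(x)-G'(x)|$ measures the relative error between scale functions.

**Lemma 1.** *Let $G,G'$ have scale functions $\sigma,\sigma'$, and let $G$ have standard margins.*

(a) *If $|\log(\sigma'/\sigma)|\le\epsilon$, then $\Delta(G,G')\le\epsilon$.*

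(b) *If $\Delta(G,G')\le1-2K^{-1/2}$, then $K^{-1}\sigma\le\sigma'\le K\sigma$.*

### 2.2. Rounded data and densities

Fix an integer $N\ge1$. Rounding at precision $N$ records which of the cells
$$I_k=(2^{k/N},2^{(k+1)/N}],\qquad k\in\mathbb Z,$$
contains each observation. This keeps about $\log_2N$ significant binary digits. The *rounded likelihood* of an observation of $X_S$ is
$$P(X_i\in I_{k_i}\text{ for all }i\in S).\tag{3}$$

We call a law *$L$-regular* if every subvector $X_S$ has a density $g_S$ such that, on the cube $[1/d,d]^S$, the function $x_i^Lg_S(x)$ is nondecreasing in $x_i$ for each $i\in S$. This only limits how fast the density can fall when one observation increases.

A generalized logistic mixture of index $\alpha\in(0,1)$ is the law of $(R_i^\alpha Z_i)_{i\le d}$. Here $R$ is a positive $\alpha$-stable vector, and the $Z_i$ are Fréchet variables of shape $1/\alpha$, independent of each other and of $R$ [6, Theorem 1]. The mixtures with $m$ terms have scale functions
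$$\sigma(u)=\sum_{j=1}^m\Big(\sum_{i=1}^d(b_{ij}u_i)^{1/\alpha}\Big)^{\alpha}.\tag{4}$$

**Lemma 2.** *Every generalized logistic mixture of index $\alpha$ with nondegenerate margins is $(1+1/\alpha)$-regular.*

### 2.3. Tractability

We measure computation by the size of Boolean circuits. Circuits of size polynomial in $d$ cover every polynomial time algorithm, including randomized ones with bounded error. They also allow arbitrary preprocessing of the model, provided the result has polynomial length. A real argument is supplied through polynomially many of its binary digits.

To *approximate a nonnegative function within a factor $F$* means to return its logarithm with error at most $\log F$, at every argument where the function is positive. Our negative results use the standard conjecture NP $\not\subset$ P/poly, which says that NP-complete problems have no circuits of polynomial size.

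## 3. Laws near the three-way factor model

From now on, except in Theorem 3, the components are indexed by the *sites* $e=(e_1,e_2,e_3)$ of $\Omega=[n]^3$. Let $G_n$ be the law (1). It has standard margins, and its extremal coefficients are
$$\theta_n(S)=\frac13\sum_{l=1}^3\big|\{e_l:e\in S\}\big|.$$

Throughout this section, $K\ge K_0$ is an integer, where $K_0$ is a sufficiently large absolute constant. Further, $t$ is a power of two, and
$$t\ge K^{1000},\qquad n\ge t^8,\qquad 1\le N\le K.\tag{5}$$
We consider any $X\sim\mathrm{Fr}(\sigma)$, with exponent measure $\mu$, such that
$$K^{-1}\theta_n(S)\le\sigma(\mathbf 1_S)\le K\theta_n(S)\qquad\text{for all }S\subset\Omega.\tag{6}$$

### 3.1. Persistence of the factors

Condition (6) allows the factors of (1) to be split, merged, smoothed or buried under other components. The next lemma shows that a trace of them survives. Call $x\in[0,\infty)^\Omega$ *sparse* if $x_e>n^{-1/4}$ for at most a proportion $n^{-1/2}$ of the sites.

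**Lemma 3.** *Under (5) and (6), there are probability measures $Q_{l,a}$, for $l\in[3]$ and $a\in[n]$, that are carried by the sparse vectors, satisfy $Q_{l,a}\le\mu$ away from the origin, and satisfy*
$$\frac1{n^3}\sum_{e\in\Omega}\ \prod_{l=1}^3Q_{l,e_l}\{x:x_e\in I_0\}\ \ge K^{-22}.\tag{7}$$

### 3.2. Vertex covers and conditional probabilities

A vertex cover of a graph $\Gamma$ is a set of vertices that meets every edge. Its smallest possible size is denoted by $\tau(\Gamma)$.

**Theorem 1.** *Assume (5) and (6). There exist a set $T\subset\Omega$ and, for each pair $uv$ of distinct elements of $[K]$, a set $S_{uv}$ of three sites, all these sets being disjoint, with the following property.*

*Let $\mathcal F$ be generated either by $X_T$ or by its rounded value. With probability at least $1-4/K$, we have $1/t<X_T\le t$ and*
$$K^{-1000k}\,t^{-k-\tau(\Gamma)}\le P\big(t<X_{S_\Gamma}\le2^{1/N}t\mid\mathcal F\big)\le P\big(X_{S_\Gamma}>t\mid\mathcal F\big)\le K^{1000k}\,t^{-k-\tau(\Gamma)}\tag{8}$$
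*simultaneously for all graphs $\Gamma$ on $[K]$ of degree at most three. Here $k\ge1$ is the number of edges of $\Gamma$, and $S_\Gamma=\bigcup_{uv\in\Gamma}S_{uv}$.*

When $t$ is a large power of $K$, the logarithm of either probability in (8) determines $\tau(\Gamma)$ with a small relative error.

## 4. Tractability of dense classes

### 4.1. A neighborhood with no tractable member

The following theorem is the principal result of the paper.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For each large $n$, let $X\sim\mathrm{Fr}(\sigma_n)$ have dimension $d=n^3$ and satisfy*
$$d^{-c}\theta_n(S)\le\sigma_n(\mathbf 1_S)\le d^c\theta_n(S)\qquad\text{for all }S\subset\Omega.\tag{9}$$
*Unless* NP $\subset$ P/poly, *none of the following functions can be approximated within a factor $\exp(d^c)$ by circuits of size polynomial in $d$.*

(a) *The rounded likelihood (3), as a function of $S$ and of cells contained in $[1/d,d]$, for any given precisions $N=N_n\le d^c$.*

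(b) *The density $g_S(x)$, as a function of $S$ and $x\in[1/d,d]^S$, provided that the laws are $d^c$-regular.*

(c) *The function $S\mapsto P(X_S>t\mid X_T=x_T)$. Here $T$ and $t$ are suitably chosen for each $n$, and $x_T$ is any fixed observation in a set whose probability tends to one.*

**Corollary 1.** *Assume* NP $\not\subset$ P/poly. *Fix a precision $N$ and a polynomial $p$. Let $\mathcal T_d$ consist of all $d$-variate laws $\mathrm{Fr}(\sigma)$ whose rounded likelihood, as in Theorem 2(a), can be approximated within a factor two by a circuit of size $p(d)$. Then, for infinitely many $d=n^3$,*
$$\inf_{G\in\mathcal T_d}\Delta(G_n,G)\ge1-2d^{-c/2}.$$

Thus there is no $\epsilon<1$ for which every law has an $\epsilon$-approximation whose rounded likelihoods are computable in polynomial time, even if the polynomial may depend on $\epsilon$.

**Remark 1.** The polynomial tolerance in (9) is optimal up to the value of the exponent. The independence model $\sigma(u)=d^{-1/2}\sum_iu_i$ is tractable, and it is within a factor $d^{1/2}$ of every scale function with standard margins.

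**Remark 2.** By Lemma 2, part (b) applies to every generalized logistic mixture that satisfies (9) and has index $\alpha\ge2d^{-c}$. Such mixtures exist. Replacing each maximum in the scale function of $G_n$ by an $\ell_{1/\alpha}$-norm changes that function by a factor at most $d^\alpha$, so any fixed $\alpha\le c$ will do.

**Remark 3.** These results are asymptotic, and the exponent $c$ given by the proof is very small. They concern relative error in the worst case over subvectors. The conditioning observation in Theorem 1 is typical, but the joint exceedances are rare events. We make no claim about complete observations drawn from the model, or about estimation by composite likelihood.

### 4.2. A dense class with computable densities

The regularity assumption in Theorem 2(b) cannot be removed.

**Theorem 3.** *Let $G$ be a $d$-variate max-stable law with standard Fréchet margins, and let $0<\epsilon<1/2$. There is a generalized logistic mixture $G'$ of the form (4), specified by a number of bits polynomial in $d$ and $1/\epsilon$, such that $\Delta(G,G')\le\epsilon$ and the following holds.*

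*For every $S\subset[d]$, every integer $r\ge1$ and every $x\in[2^{-r},2^r]^S$, the logarithm of the marginal density of $G'$ at $x$ can be computed with error $2^{-r}$ in deterministic time polynomial in $d$, $1/\epsilon$ and $r$.*

**Remark 4.** The mixtures in Theorem 3 have exponentially small index, so they are nearly singular and are not proposed as practical models. Parts (a) and (c) of Theorem 2 still apply to them when $G=G_n$. We do not know whether Theorem 3 can hold with an index that is only polynomially small.

## 5. Proofs

**Proof of Lemma 1.** We have $\Delta(G,G')=\sup_{u\ge0}|e^{-\sigma(u)}-e^{-\sigma'(u)}|$. Part (a) follows because $y\mapsto\exp(-e^y)$ is 1-Lipschitz.

For (b), suppose that at some $u$ the larger of the two scale functions is $\lambda>K$ times the smaller. Rescale $u$ so that their values are $y=\lambda^{-1/2}$ and $1/y$. Then $\Delta\ge e^{-y}-e^{-1/y}\ge1-2y>1-2K^{-1/2}$. If $\sigma'(u)=0$ for some $u\ne0$, then $\Delta=1$. ∎

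**Proof of Lemma 2.** Conditioning on $R$ gives
$$g_S(x)=\prod_{i\in S}x_i^{-1-1/\alpha}\ E\prod_{i\in S}\frac{R_i}{\alpha}\exp\big(-R_ix_i^{-1/\alpha}\big).$$
The expectation is finite and nondecreasing in each $x_i$. ∎

**Proof of Lemma 3.** For $A\subset\Omega$, let $\rho(A)=|A|/n^3$, and let $\rho_{l,a}(A)$ be the proportion of the slab $\{e:e_l=a\}$ that lies in $A$. Write $\mathcal X$ for the set of sparse vectors and $A(x)=\{e:x_e>1\}$. Put $m=K^3$ and
$$\mathcal S_{l,a}=\{x\in\mathcal X:\rho_{l,a}(A(x))\ge1/m\}.$$
By (2) and (6), $\mu\{x_e>s\}\le K/s$. Markov's inequality therefore gives
$$\mu(\mathcal X^c)\le Kn^{3/4},\qquad\mu(\mathcal S_{l,a})\le K^4.\tag{10}$$

*Step 1: exceedances of sparse vectors concentrate on slabs.* Fix $x\in\mathcal X$. Obtain $A^\circ(x)$ from $A(x)$ by deleting every slab $(l,a)$ for which $x\in\mathcal S_{l,a}$. Then $\rho_{l,a}(A^\circ(x))<1/m$ for all slabs, and $\rho^\circ:=\rho(A^\circ(x))\le n^{-1/2}\le m^{-2}$.

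Take independent uniform elements $U_l(i)$ of $[n]$, for $l\in[3]$ and $i\in[m]$. Let $W$ count the triples $(i_1,i_2,i_3)$ for which $(U_1(i_1),U_2(i_2),U_3(i_3))\in A^\circ(x)$. Then $EW=m^3\rho^\circ$. Separating pairs of triples that agree in no position, in exactly one, or in at least two, we get
$$EW^2\le m^6(\rho^\circ)^2+3m^5\,\frac{\rho^\circ}{m}+3m^4\rho^\circ\le7m^4\rho^\circ .$$
Hence $P(W>0)\ge m^2\rho^\circ/7$, by the Cauchy–Schwarz inequality.

The product set $S$ formed by the $U_l(i)$ has $\theta_n(S)\le m$, and $W>0$ implies $\max_{e\in S}x_e>1$. Integrating over $x$ and using (2) and (6), we obtain
$$\int_{\mathcal X}\rho(A^\circ(x))\,\mu(dx)\le\frac7{m^2}\,Km=7K^{-2}.\tag{11}$$

*Step 2: each direction is present at most sites.* Fix $l$. Call a site $e$ bad if
$$\mu\{x\in\mathcal S_{l,e_l}:x_e>1\}<1/(6K).$$
Let $\Lambda$ be a line of $n$ sites along which only the $l$-th entry varies, and let $S$ be its set of bad sites. By (6), $\sigma(\mathbf 1_S)\ge|S|/(3K)$.

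If $x_e>1$ for some $e\in S$, then $x$ is not sparse, or $e\in A^\circ(x)$, or $x\in\mathcal S_{l',e_{l'}}$ for some $l'$. The two sets $\mathcal S_{l',e_{l'}}$ with $l'\ne l$ depend only on $\Lambda$. Therefore, by (10),
$$\frac{|S|}{3K}\le Kn^{3/4}+\int_{\mathcal X}|A^\circ(x)\cap\Lambda|\,\mu(dx)+\frac{|S|}{6K}+2K^4 .$$
Sum over the $n^2$ lines and use (11). The proportion of bad sites is at most
$$6K\big(Kn^{-1/4}+7K^{-2}+2K^4/n\big)\le48/K.$$
So at least half of the sites are bad for none of the three directions.

*Step 3: choice of a cell.* The cells $I_k$ with $0\le k<K^2$ cover $(1,2^K]$, and $\mu\{x_e>2^K\}\le1/(12K)$. Hence
$$\frac1{n^3}\sum_e\prod_{l=1}^3\ \sum_{0\le k<K^2}\mu\{x\in\mathcal S_{l,e_l}:x_e\in I_k\}\ge\tfrac12(12K)^{-3}\ge K^{-4}.$$
On expanding the product, we find a triple $(k_1,k_2,k_3)$ that contributes at least $K^{-10}$.

Let $Q_{l,a}$ be the image of $K^{-4}\mu|_{\mathcal S_{l,a}}$ under $x\mapsto2^{-k_l/N}x$, completed to a probability measure by an atom at the origin. This is possible by (10). The map preserves sparsity, sends $I_{k_l}$ to $I_0$, and sends $\mu$ to $2^{-k_l/N}\mu\le\mu$. The left side of (7) is at least $K^{-12}K^{-10}$. ∎

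**Proof of Theorem 1.** Replace each edge $uv$, $u<v$, of the complete graph on $[K]$ by a path of three edges. Give type 1 to the original vertices, and types 2 and 3 to the two new vertices of each path. The resulting graph $\Gamma^*$ has $K^2$ vertices and at most $2K^2$ edges, and adjacent vertices have different types.

A graph $\Gamma$ on $[K]$ with $k$ edges determines a subgraph $\Gamma'$ of $\Gamma^*$, the union of the corresponding paths. As observed by Poljak [13],
$$\tau(\Gamma')=k+\tau(\Gamma)\le2k.$$
Indeed, each path needs one of its inner vertices, and needs both exactly when neither of its ends is chosen.

We choose the sites at random. The symbols $\mathbb P,\mathbb E$ refer to this choice, while $P,E$ refer to $X$.

*Step 1: placing the graph.* A *label* of type $l$ is a pair $(a,x)$. Its reference law $\nu_l$ makes $a$ uniform on $[n]$ and, given $a$, draws $x$ from $Q_{l,a}$. Each vertex $y$ of $\Gamma^*$ will receive a label $(a_y,x^y)$ of its type, and each edge $\gamma=yz$ a number $f_\gamma\in[n]$. Let $e_\gamma$ be the site that has $a_y$ and $a_z$ in the positions given by their types, and $f_\gamma$ in the remaining position.

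Under the reference law $\mathbb P_0$, all these variables are independent, the labels have laws $\nu_l$, and the $f_\gamma$ are uniform. We construct a law $\mathbb P$ with two properties.

(i) If $\Psi\ge0$ depends on at most $j$ of the labels and numbers, then $\mathbb E\Psi\le K^{50j}\,\mathbb E_0\Psi$.

(ii) With $\mathbb P$-probability at least $1-1/K$, we have $x^y_{e_\gamma}\in I_0$ for every edge $\gamma$ and both of its endpoints $y$.

Call two labels of different types *compatible* if at least $K^{-23}n$ values of the remaining entry give a site at which both vectors lie in $I_0$. Take three independent labels, one of each type. By (7), with probability at least $K^{-22}$ their three vectors lie in $I_0$ at the site formed by their three entries. The probability that this happens while a given pair is incompatible is at most $K^{-23}$. So the three labels are pairwise compatible with probability at least $K^{-22}-3K^{-23}\ge K^{-23}$.

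For a pair $\pi$ of labels of types 2 and 3, let $B_\pi$ be the set of labels of type 1 that complete $\pi$ to a pairwise compatible triple. Call two labels $\omega,\omega'$ of type 1 a *poor pair* if
$$(\nu_2\otimes\nu_3)\{\pi:\omega,\omega'\in B_\pi\}<K^{-50}.$$
Let $\beta(\pi)$ be the $\nu_1\otimes\nu_1$-measure of the poor pairs in $B_\pi\times B_\pi$. The mean of $\nu_1(B_\pi)^2$ is at least $K^{-46}$ by Jensen's inequality. The mean of $\beta(\pi)$ is at most $K^{-50}$ by Fubini's theorem. Hence some $\pi_0$ satisfies
$$\nu_1(B_{\pi_0})^2-K^3\beta(\pi_0)\ge K^{-48}.$$

We now draw the variables in three rounds.

1. Draw the labels of the $K$ original vertices independently from $\nu_1(\cdot\mid B_{\pi_0})$. Each pair is poor with probability at most $K^{-3}$.
2. For each pair $uv$, draw the labels $\pi$ of the two inner vertices from $\nu_2\otimes\nu_3$, conditioned on the labels of $u$ and $v$ both belonging to $B_\pi$. If the pair is poor, omit the conditioning.
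3. For each edge $\gamma=yz$, draw $f_\gamma$ uniformly among the values for which $x^y_{e_\gamma}$ and $x^z_{e_\gamma}$ lie in $I_0$. If the two labels are incompatible, draw it uniformly from $[n]$.

The event in (ii) occurs whenever there is no poor pair, which proves (ii). Given the past, each draw has density at most $K^{50}$ with respect to its reference law. Property (i) follows by integrating out the draws on which $\Psi$ depends, from the last to the first.

*Step 2: hiding the entries.* Put $q=\lfloor t/K^4\rfloor\ge t/K^5$. For each vertex $y$, draw $q-1$ independent uniform elements of $[n]$, called decoys. Insert $a_y$ among them at an independent uniform position $\kappa_y\in[q]$, which gives a list $J_y(1),\dots,J_y(q)$. These auxiliary draws are made in the same way under $\mathbb P$ and $\mathbb P_0$, so (i) remains true when $\Psi$ also depends on them.

For $\gamma=yz$, let $e_\gamma(i,j)$ be the site formed from $J_y(i)$, $J_z(j)$ and $f_\gamma$. Thus $e_\gamma=e_\gamma(\kappa_y,\kappa_z)$. Define
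$$T_\gamma=\{e_\gamma(i,j):i\ne\kappa_y,\ j\ne\kappa_z\},\qquad T=\bigcup_{\gamma\in\Gamma^*}T_\gamma,\qquad S^*=\{e_\gamma:\gamma\in\Gamma^*\}.$$
Let $S_{uv}$ consist of the sites $e_\gamma$ for the three edges of the path replacing $uv$.

There are at most $2K^2q^2\le t^2$ sites in $S^*\cup T$, counted with multiplicity. Moreover $\theta_n(S^*\cup T)\le(K^2q+2K^2)/3\le K^2q$. By (6),
$$\sigma(\mathbf 1_{S^*\cup T})/t\le1/K.\tag{12}$$

*Step 3: every explanation must guess a cover.* Fix a set $Y\subset\Omega$, the lists and the numbers $f_\gamma$. For an edge $\gamma=yz$, call $(i,j)$ *admissible* if $e_\gamma(i,j)\in Y$ and $e_\gamma(i',j')\notin Y$ whenever $i'\ne i$ and $j'\ne j$.

Two admissible pairs cannot differ in both entries. It follows that all admissible pairs have the same first entry, or all have the same second entry. Thus each edge has an endpoint whose position $\kappa$ must take a prescribed value if $(\kappa_y,\kappa_z)$ is to be admissible. The endpoints chosen in this way for the edges of $\Gamma'$ form a vertex cover of $\Gamma'$.

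Under $\mathbb P_0$, the positions are independent and uniform, and they are independent of the lists and of the $f_\gamma$. Consequently,
$$\mathbb P_0\big(e_\gamma\in Y\text{ and }T_\gamma\cap Y=\emptyset\text{ for all }\gamma\in\Gamma'\big)\le q^{-\tau(\Gamma')}.$$
This event involves at most $4k$ labels and $3k$ numbers. Apply (i), and then integrate over $Y=\{e:X_e>t\}$. We get
$$\mathbb E\,P(X_{S_\Gamma}>t,\ X_T\le t)\le K^{350k}q^{-\tau(\Gamma')}\le K^{360k}t^{-\tau(\Gamma')}.$$

Summing over the graphs $\Gamma$ in the theorem, set
$$\Phi=\sum_\Gamma K^{-364k}\,t^{\tau(\Gamma')}\,\mathbf 1\{X_{S_\Gamma}>t,\ X_T\le t\}.$$
There are at most $K^{2k}$ graphs with $k$ edges, so $\mathbb E\,E\Phi\le2K^{-2}$. With $\mathbb P$-probability at least $1-2/K$, we therefore have
$$E\Phi\le1/K.\tag{13}$$

*Step 4: every vertex offers an explanation.* Let $y$ be a vertex of $\Gamma^*$, and write $Q_y=Q_{l,a_y}$, where $l$ is the type of $y$. Call a site *foreign* to $y$ if it belongs to $T$, or if it equals $e_\gamma$ for an edge $\gamma$ not containing $y$. For a set $D$ of one, two or three edges at $y$, define
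$$E(y,D)=\{x:\ x_{e_\gamma}\in I_0\text{ for }\gamma\in D,\ \ x_e\le n^{-1/4}\text{ for all }e\text{ foreign to }y\}.$$

Let $M(y,D)=Q_y\{x:x_{e_\gamma}\in I_0\text{ for }\gamma\in D\}$. Under $\mathbb P_0$, the vector $x^y$ has law $Q_y$ given all the entries $a_z$ and numbers $f_\gamma$. Hence
$$\mathbb P_0\big(x^y_{e_\gamma}\in I_0\text{ for }\gamma\in D,\ \ M(y,D)\le K^{-356}\big)\le K^{-356}.$$
This event involves at most four labels and three numbers, so its $\mathbb P$-probability is at most $K^{-6}$. There are at most $K^4$ pairs $(y,D)$. By (ii), with $\mathbb P$-probability at least $1-2/K$, all the $M(y,D)$ exceed $K^{-356}$.

Under $\mathbb P_0$, each of the at most $t^2$ sites foreign to $y$ is uniform on $\Omega$ and independent of $a_y$. Together with $a_y$, it involves at most four labels and numbers. Since $Q_y$ is carried by sparse vectors, (i) and (5) give
$$\mathbb E\sum_yQ_y\{x:x_e>n^{-1/4}\text{ for some }e\text{ foreign to }y\}\le K^2t^2K^{200}n^{-1/2}\le K^{-1000}.$$
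With $\mathbb P$-probability at least $1-1/K$, this sum is at most $K^{-357}$.

We can therefore fix the sites so that (13) holds and
$$\mu(E(y,D))\ge Q_y(E(y,D))\ge K^{-356}-K^{-357}\ge K^{-357}\qquad\text{for all }(y,D).\tag{14}$$
In particular, the sets $E(y,\{\gamma\})$ are nonempty. This forces the sites $e_\gamma$ to be distinct and to lie outside $T$, as the theorem requires.

*Step 5: conditioning.* Consider the three events
$$\{E(\Phi\mid\mathcal F)\le1\},\qquad\{P(X_{S^*\cup T}\le t\mid\mathcal F)\ge\tfrac12\},\qquad\{X_T>1/t\}.$$
The first fails with probability at most $1/K$, by (13). The second fails with probability at most $2/K$, by (12). The third fails with probability at most $t^2e^{-t/K}\le1/K$. We work on their intersection.

Since $t$ and $1/t$ are endpoints of cells, the events $\{X_T\le t\}$ and $\{X_T>1/t\}$ belong to $\mathcal F$. The second event thus implies $X_T\le t$ almost surely, and the first then gives the upper bound in (8).

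For the lower bound, let $\mathcal N=\{x:x_T\le1/t\}$. Write $X=\max(X',X'')$, where $X'$ and $X''$ are the maxima of the Poisson points inside and outside $\mathcal N$. These two vectors are independent. The events $\{X_T>1/t\}$ and $\{X''_T>1/t\}$ coincide, and $X_T=X''_T$ on them. Hence
$$\begin{aligned}P(t<X_{S_\Gamma}\le2^{1/N}t\mid\mathcal F)&\ge P(t<X'_{S_\Gamma}\le2^{1/N}t)\;P(X''_{S^*}\le t\mid\mathcal F)\\&\ge\tfrac12P(t<X'_{S_\Gamma}\le2^{1/N}t).\end{aligned}\tag{15}$$

Let $C$ be a smallest vertex cover of $\Gamma'$. For $y\in C$, let $D_y$ be the set of edges of $\Gamma'$ at $y$. Since $tn^{-1/4}\le1/t$, the sets $tE(y,D_y)$ are contained in
$$\mathcal R=\{x\in\mathcal N:\max_{e\in S_\Gamma}x_e>t\},$$
and $\mu(\mathcal R)\le1/K$ by (12). These sets are pairwise disjoint. Indeed, $\Gamma'$ has no isolated edge, so for any two vertices of $C$ some edge of $\Gamma'$ contains exactly one of them.

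Suppose that the Poisson process has exactly one point in each set $tE(y,D_y)$, $y\in C$, and no other point in $\mathcal R$. Since $C$ is a cover, $X'_e\in tI_0$ for every $e\in S_\Gamma$. By (2) and (14), this configuration has probability at least
$$e^{-1/K}\big(K^{-357}/t\big)^{\tau(\Gamma')}.$$
Together with (15) and $\tau(\Gamma')\le2k$, this proves the lower bound in (8). ∎

**Proof of Theorem 2.** We use the following known result, which follows from the PCP theorem of Arora et al. [2] and the reductions of Alimonti and Kann [1]. There is $\eta\in(0,1)$ such that it is NP-hard to estimate $\tau(\Gamma)$ with error at most $6\eta\,\tau(\Gamma)$, for graphs of degree at most three.

Let $t$ be the largest power of two not exceeding $n^{1/8}$. Put $K=\lfloor t^{\eta/1001}\rfloor$ and $c=\eta/25000$. For large $n$ we have $K\ge d^c$, so (9) implies (6), and Theorem 1 applies for every $N\le K$. We take the given $N$ in part (a), and $N=K$ in parts (b) and (c).

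Fix an observation of $X_T$ for which the conclusion of Theorem 1 holds. It is a rounded observation in part (a), and an exact one, $x_T$, in parts (b) and (c). The sets $T$ and $S_{uv}$ and the required digits of this observation do not depend on $\Gamma$. They have polynomial total length, so they can be built into a circuit.

We claim that in each part, at most two evaluations give the logarithm, with error at most $2d^c$, of a number $F(\Gamma)$ that satisfies
$$K^{-1001k}\le t^{k+\tau(\Gamma)}F(\Gamma)\le K^{1001k}.\tag{16}$$

In part (c), take for $F(\Gamma)$ the second probability in (8). In part (a), take the first one. Since $tI_0$ is a cell, this probability is the ratio of a rounded likelihood on $S_\Gamma\cup T$ to one on $T$.

In part (b), we may assume that conditional probabilities at $x_T$ are given by ratios of densities, since this holds almost surely. Put $S=S_\Gamma$ and $s=2^{1/N}t$, and take
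$$F(\Gamma)=(s-t)^{3k}\,g_{S\cup T}(s\mathbf 1,x_T)/g_T(x_T).$$
The law is $N$-regular. Hence $g_{S\cup T}(\cdot,x_T)$ is at most $2^{3k}g_{S\cup T}(s\mathbf 1,x_T)$ on $(t,s]^S$, and at least $2^{-3k}g_{S\cup T}(s\mathbf 1,x_T)$ on $(s,2^{1/N}s]^S$. Integrating over these two cubes gives
$$8^{-k}P(t<X_S\le s\mid X_T=x_T)\le F(\Gamma)\le8^kP(X_S>t\mid X_T=x_T).$$
So (16) follows from (8).

Now take a graph of degree at most three with $v$ vertices, none of them isolated. Choose $n$ polynomial in $v$ with $K\ge v$, and let $\Gamma$ consist of $\lfloor K/v\rfloor$ disjoint copies of the graph. Then $K/4\le k\le3\tau(\Gamma)$. By (16), the computed value of $-\log F(\Gamma)/\log t-k$ differs from $\tau(\Gamma)$ by at most
$$\eta k+\frac{2K}{\log t}\le2\eta k\le6\eta\,\tau(\Gamma)$$
for large $n$. Dividing by the number of copies solves the NP-hard problem above with circuits of polynomial size. ∎

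**Proof of Corollary 1.** Otherwise, for all large $n$, some member of $\mathcal T_{n^3}$ would be within $1-2d^{-c/2}$ of $G_n$. By Lemma 1(b) it would satisfy (9), contradicting Theorem 2(a). ∎

**Proof of Theorem 3.** The idea is that generic coefficients admit no cycle of ties. For exact maxima this fact is familiar from tropical convexity; see Develin and Sturmfels [5]. We use a quantitative form of it.

*Step 1: the approximation.* The scale function of $G$ is $\sigma(u)=d\,E\max_i(u_iW_i)$ for a random point $W$ of the unit $\ell_1$-simplex. Replace the expectation by an average over $m$ independent copies of $W$. Both functions are $d$-Lipschitz for the supremum norm. Apply Hoeffding's inequality on a grid of mesh $\epsilon/(32d)$ in $[0,1]^d$. For some $m=O(d^3\epsilon^{-2}\log(d/\epsilon))$, this yields coefficients $0\le a_{ij}\le d$ with
$$\Big|\sum_{j=1}^m\max_i(a_{ij}u_i)-\sigma(u)\Big|\le\frac\epsilon8\max_iu_i\le\frac\epsilon8\sigma(u).$$
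Raise each $a_{ij}$ to at least $\epsilon/(8m)$. This adds at most $\epsilon\sigma(u)/8$.

Let $h\in(\epsilon/32,\epsilon/16]$ be a power of two, and let $\iota:[d]\times[m]\to[dm]$ be a bijection. Define $G'$ by (4), with
$$\log b_{ij}=h\big(\lfloor h^{-1}\log a_{ij}\rfloor+2^{-\iota(i,j)}\big),\qquad\alpha=h\,8^{-dm}.$$
We have $|\log(b_{ij}/a_{ij})|\le h$ and $d^\alpha\le e^h$. So the logarithms of the two scale functions differ by less than $\epsilon$, and Lemma 1(a) gives $\Delta(G,G')\le\epsilon$.

A nonempty signed sum of distinct negative powers of two is never an integer. Hence, along any cycle of the complete bipartite graph between the components $i$ and the terms $j$,
$$\big|\text{alternating sum of the }\log b_{ij}\big|\ge h\,2^{-dm}.\tag{17}$$

*Step 2: the density.* Fix $S$ and $x$, and put
$$v_j=\Big(\sum_{i\in S}(b_{ij}/x_i)^{1/\alpha}\Big)^\alpha,\qquad p_{ij}=\Big(\frac{b_{ij}}{x_iv_j}\Big)^{1/\alpha}.$$
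Define polynomials $w_k$ by $(-\partial_s)^ke^{-s^\alpha}=s^{-k}w_k(s^\alpha)e^{-s^\alpha}$. As for the ordinary logistic model (compare Shi [16]), they satisfy a recursion:
$$w_0=1,\qquad w_{k+1}(v)=(k+\alpha v)w_k(v)-\alpha v\,w_k'(v).$$
By induction, $w_k$ has degree $k$ and nonnegative coefficients. So $0\le vw_k'\le kw_k$, and
$$\alpha v\le w_{k+1}(v)/w_k(v)\le d+v\qquad(0\le k\le d).\tag{18}$$
Differentiating $\prod_je^{-v_j}$ shows that the marginal density is
$$e^{-\sum_jv_j}\prod_{i\in S}(\alpha x_i)^{-1}\sum_{\varphi:S\to[m]}\ \prod_{i\in S}p_{i\varphi(i)}\prod_{j=1}^mw_{|\varphi^{-1}(j)|}(v_j).\tag{19}$$

*Step 3: reduction to a forest.* Choose an integer $M\ge1$, polynomial in $d$, $1/\epsilon$ and $r$, such that
$$dm\,e^{-M}\,\frac{d+\max_jv_j}{\alpha\min_jv_j}\le2^{-r-2}.$$
Put $p_i^*=\max_jp_{ij}$. Retain a set of edges $(i,j)$ that contains all those with $p_{ij}\ge e^{-M}p_i^*$ and none with $p_{ij}<e^{-2M}p_i^*$. The slack allows this set to be found with finite precision.

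Suppose that $\varphi(i)=j$ for a discarded edge $(i,j)$. Reassign $i$ to a fixed term attaining $p_i^*$. By (18), this multiplies the summand in (19) by at least $e^M\alpha\min_jv_j/(d+\max_jv_j)$. For fixed $(i,j)$, the reassignment is injective. Hence the maps that use a discarded edge contribute at most a proportion $2^{-r-2}$ of the sum.

Along a cycle of retained edges, the alternating sum of the $\log p_{ij}$ has modulus at most $2dM$. The quantities $x_i$ and $v_j$ cancel in this sum, so (17) shows that its modulus is at least $h2^{-dm}/\alpha=4^{dm}$. If $2dM\ge4^{dm}$, then (19) has at most $m^d\le2dM$ summands, and we evaluate it directly. Otherwise, the retained edges form a forest.

*Step 4: summation on the forest.* Every component has a retained edge, so we may root each tree at a term $j$. Working upward from the leaves, compute for each component $i$, with $j$ and $j'$ ranging over its children,
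$$A_i=\prod_jF_j(0),\qquad B_i=\sum_jp_{ij}F_j(1)\prod_{j'\ne j}F_{j'}(0).$$
For each term $j$, with $i$ ranging over its children, compute
$$\sum_kc_{jk}z^k=\prod_i(B_i+p_{ij}A_iz),\qquad F_j(\delta)=\sum_kc_{jk}\,w_{k+\delta}(v_j),\quad\delta\in\{0,1\}.$$
Here $A_i$ and $B_i$ are the total weights of the subtree at $i$ when $i$ is assigned to its parent or to a child, respectively. Similarly, $F_j(\delta)$ is the weight of the subtree at $j$, where $\delta$ indicates whether the parent of $j$ is assigned to $j$. The retained sum is the product of the $F_j(0)$ over the roots.

This takes polynomially many additions and multiplications of nonnegative numbers, which we carry out on their logarithms. Each operation at most doubles the current absolute error, and $\log(1/\alpha)$ is polynomial in $d$ and $1/\epsilon$. Polynomially many digits of $x$ and of the intermediate results therefore give the stated accuracy. ∎
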